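\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\newcommand{\toas}{\xrightarrow{\rm a.s.}}
\def\A{\mathbf{A}} \def\C{\mathbf{C}_N} \def\G{\mathbf{G}} \def\H{\mathbf{H}}
\def\I{\mathbf{I}} \def\M{\mathbf{M}} \def\R{\mathbf{R}} \def\S{\mathbf{S}}
\def\T{\mathbf{T}} \def\W{\mathbf{W}} \def\Z{\mathbf{Z}}
\def\a{\mathbf{a}} \def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\Chat{\hat{\mathbf{C}}_N} \def\Shat{\hat{\mathbf{S}}_N}

\title{A Short Proof of the Large Dimensional Equivalent of Robust
M-Estimators of Covariance with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morales-Jimenez, Couillet and McKay showed that Maronna's estimator of scatter,
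computed from random samples mixed with deterministic outliers, is
asymptotically equivalent in spectral norm to a sample covariance matrix with
deterministic weights. We give a short, self-contained proof of their theorem
under the original hypotheses, including its existence and uniqueness claims.
The random samples are inserted one at a time, with weights slightly adjusted
so that the inverse of the running matrix is a martingale up to a negligible
error. This single pass evaluates every quadratic form on which the estimator
depends, and a monotone comparison concludes. No deterministic equivalent,
leave-one-out expansion or extreme eigenvalue theorem is invoked. The only
non-elementary input is Burkholder's inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Maronna's M-estimator of scatter \cite{Maronna} is a weighted sample covariance
matrix whose weights depend on the estimator itself. When the dimension $N$ and
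the sample size $n$ grow at the same rate, these weights become asymptotically
deterministic. Couillet, Pascal and Silverstein proved this for samples with
independent entries \cite{CPS14} and for elliptical samples \cite{CPS13}.
Morales-Jimenez, Couillet and McKay \cite{MCM} then allowed a fraction of the
data to be deterministic outliers, and found the system of equations that gives
each outlier its weight. Their theorem is the subject of this article.

The proof in \cite{MCM} rewrites the estimator in terms of leave-one-out
quadratic forms and controls their extreme values along several families of
subsequences. It evaluates the forms by means of a deterministic equivalent for
traces \cite{Wagner} and an adaptation of moment estimates for bilinear forms
\cite{Hachem}. It also imports bounds on the extreme eigenvalues
\cite{CPS14,BS98} and an existence theorem \cite{KT}. Related work covers
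Tyler's estimator \cite{ZCS}, regularized estimators \cite{Auguin,LC}, and
non-asymptotic bounds for identically distributed samples \cite{RKN}. These
results do not cover the unregularized estimator with deterministic outliers,
for which we know of no proof other than that of \cite{MCM}.

Our proof rests on one observation. Changing all the weights by factors
$1+o(1)$ changes the quadratic forms of the inverse matrix only by such
factors. We may therefore give each new sample the weight that makes the
coefficient in the Sherman--Morrison formula \emph{deterministic}. The update
of the inverse is then linear in the outer product of the sample, and its mean
is offset by subtracting a fixed multiple of the identity. The inverse thus
evolves as a martingale, and its initial value is the deterministic equivalent.
A sample that has already been inserted is fixed for the rest of the
construction, so it can be treated exactly like an outlier.

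Several ingredients have precedents. A sample-by-sample martingale
interpolation between a resolvent and its equivalent was used by Cheng and
Montanari \cite{CM}, who adapt the subtracted multiple of the population
covariance; we adapt the weights instead. Weights of a similar algebraic form
reduce inversion bias in random sampling \cite{Niu}. Our comparison lemma is
the argument of Yates \cite{Yates}, and working with full rather than
leave-one-out quadratic forms follows the outlier-free analyses
\cite{CPS14,RKN}. Our eigenvalue bounds use the barrier method of \cite{BSS},
brought to random matrices in \cite{SV,CT}, with the potential that underlies
the $\ell_{1/2}$ regularizer of \cite{ALO}.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the
theorem, and Section~\ref{sec:conclusion} compares the two proofs. The complete
proof is in Appendices~\ref{app:proof} and~\ref{app:rmt}.

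\medskip
\textit{Notations:} We write $(\cdot)^\dagger$ for the conjugate transpose,
$\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius
norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Hermitian
matrices are ordered by $\preceq$ and have eigenvalues
$\lambda_1\le\dots\le\lambda_N$. Real vectors are compared entrywise. Every
$O(\cdot)$ and $o(\cdot)$ term is uniform in the sample indices, and refers to
the spectral norm in matrix identities.

\section{System Model and Motivation}
\label{sec:model}

The data are $k=\varepsilon_n n$ deterministic outliers
$\a_1,\dots,\a_k\in\mathbb{C}^N$ and $m=n-k$ legitimate samples
$\y_j=\C^{1/2}\x_j$. Here $\C\succ0$ is deterministic with
$\limsup_N\|\C\|<\infty$. The entries of $\x_1,\dots,\x_m\in\mathbb{C}^N$ are
independent, centered and of unit variance, and their absolute moments of order
$8+\eta$ are uniformly bounded for some $\eta>0$. They need not be identically
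distributed, and no relation between different values of $n$ is required. The
two assumptions of \cite{MCM} are the following.

\begin{assumption}
\label{as:out}
$\limsup_n\big\|\frac1n\sum_{i=1}^k\C^{-1/2}\a_i\a_i^\dagger\C^{-1/2}\big\|<\infty$.
\end{assumption}

\begin{assumption}[Growth rate]
\label{as:rate}
$\varepsilon_n\to\varepsilon\in[0,1)$ and $c_n\triangleq N/n\to c\in(0,1-\varepsilon)$.
\end{assumption}

Call $f:[0,\infty)\to(0,\infty)$ a \emph{weight function} if it is continuous
and non-increasing and $xf(x)$ is strictly increasing. Fix a weight function
$u$ such that $\phi(x)\triangleq xu(x)$ has a limit $\phi_\infty$ at infinity
with $(1-\varepsilon)^{-1}<\phi_\infty<c^{-1}$. With
$(\z_1,\dots,\z_n)\triangleq(\y_1,\dots,\y_m,\a_1,\dots,\a_k)$, Maronna's
estimator is a solution $\Z\succ0$ of
\begin{equation}
\label{eq:maronna}
\Z=\frac1n\sum_{l=1}^n u\Big(\frac1N\z_l^\dagger\Z^{-1}\z_l\Big)\z_l\z_l^\dagger .
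\end{equation}
The aim is to replace the random arguments of $u$ by deterministic numbers.
These are described through
\[
g(x)\triangleq\frac{x}{1-c\phi(x)},\qquad v\triangleq u\circ g^{-1},\qquad
\psi(x)\triangleq xv(x),\qquad
v_0(x)\triangleq\frac{(1-\varepsilon)v(x)}{1+c\psi(x)} .
\]
The map $g$ is an increasing homeomorphism of $[0,\infty)$, and
$\psi\circ g=\phi/(1-c\phi)$. Hence
\begin{equation}
\label{eq:ginv}
g^{-1}(x)=\frac{x}{1+c\psi(x)},\qquad
xv_0(x)=(1-\varepsilon)\,\phi(g^{-1}(x)),
\end{equation}
and both $v$ and $v_0$ are weight functions.

\section{Main Result}
\label{sec:main}

\begin{theorem}[Asymptotic Behavior {\cite[Thm.~1]{MCM}}]
\label{thm:main}
Under Assumptions~\ref{as:out} and~\ref{as:rate}, the system
\begin{equation}
\label{eq:system}
\begin{aligned}
\gamma_n&=\frac1N\tr\C\Big(v_0(\gamma_n)\C
 +\frac1n\sum_{j=1}^k v(\alpha_{j,n})\a_j\a_j^\dagger\Big)^{-1},\\
\alpha_{i,n}&=\frac1N\a_i^\dagger\Big(v_0(\gamma_n)\C
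 +\frac1n\sum_{j\ne i} v(\alpha_{j,n})\a_j\a_j^\dagger\Big)^{-1}\a_i,
 \qquad 1\le i\le k,
\end{aligned}
\end{equation}
has exactly one nonnegative solution. Almost surely, \eqref{eq:maronna} has
exactly one positive definite solution $\Chat$ for all large $n$. Moreover,
\[
\|\Chat-\Shat\|\toas0,\qquad\text{where}\quad
\Shat\triangleq\frac{v(\gamma_n)}n\sum_{j=1}^m\y_j\y_j^\dagger
+\frac1n\sum_{i=1}^k v(\alpha_{i,n})\a_i\a_i^\dagger ,
\]
and consequently $\max_i|\lambda_i(\Chat)-\lambda_i(\Shat)|\toas0$.
\end{theorem}

\begin{remark}[Plan of the proof]
Put
\begin{equation}
\label{eq:d}
d_j\triangleq g^{-1}(\gamma_n)\quad(j\le m),\qquad
d_{m+i}\triangleq g^{-1}(\alpha_{i,n})\quad(i\le k),
\end{equation}
so that $\Shat=\frac1n\sum_l u(d_l)\z_l\z_l^\dagger$. The martingale argument
(Lemma~\ref{lem:forms}) gives $\frac1N\z_l^\dagger\Shat^{-1}\z_l=d_l+o(1)$,
which says that $\Shat$ nearly solves \eqref{eq:maronna}. Monotonicity
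(Lemma~\ref{lem:comp}) then shows that, almost surely, for each $t>1$ and all
large $n$,
\begin{equation}
\label{eq:sandwich}
t^{-1}\Shat\preceq\Chat\preceq t\,\Shat .
\end{equation}
\end{remark}

\begin{remark}[Weaker hypotheses]
Our proof of \eqref{eq:sandwich} does not use the bound on $\|\C\|$, and uses
Assumption~\ref{as:out} only through its consequence
\begin{equation}
\label{eq:abound}
\max_{i\le k}\frac1N\a_i^\dagger\C^{-1}\a_i=O(1).
\end{equation}
Thus \eqref{eq:sandwich} also holds when a positive fraction of the data are
copies of one vector $\a$ with $\a^\dagger\C^{-1}\a=N$, a case that
Assumption~\ref{as:out} excludes.
\end{remark}

\section{Discussion and Concluding Remarks}
\label{sec:conclusion}

The table shows what replaces each part of the original argument.

\begin{center}
\small
\begin{tabular}{p{.21\textwidth}|p{.40\textwidth}|p{.27\textwidth}}
Task & Proof in \cite{MCM} & Present proof\\ \hline
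Forms of the legitimate samples & Leave-one-out matrices, rank-one
perturbation, and the deterministic equivalent of \cite{Wagner} &
One martingale (Lemma~\ref{lem:forms})\\
Forms of the outliers & An adaptation of \cite[Lemma~3]{Hachem} &
The same martingale\\
Comparison of $\Chat$ and $\Shat$ & Two families of extreme ratios, with cases
and nested subsequences & The two inequalities \eqref{eq:subsuper}\\
Existence of $\Chat$ & The theorem of \cite{KT} & The same inequalities\\
Extreme eigenvalues & \cite[Lemma~1]{CPS14} and \cite{BS98} &
One potential (Lemma~\ref{lem:eig})
\end{tabular}
\end{center}

The main saving is in the first two rows. A deterministic equivalent is usually
obtained by proving concentration, deriving an approximate self-consistent
equation, and showing that this equation is stable. Here only concentration is
needed. The system \eqref{eq:system} gives the initial values of the
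martingale, and its first equation ensures that the adjusted weights stay close
to $v(\gamma_n)$. Like \cite{MCM}, we assume no regularity of $u$ beyond the
stated conditions and claim no rate of convergence.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Replacing each $\z_l$ by $\C^{-1/2}\z_l$ and $\C$ by $\I$ leaves
\eqref{eq:system} unchanged. It transforms $\Shat$ and the solutions of
\eqref{eq:maronna} by the same congruence, which preserves
\eqref{eq:sandwich}. We therefore take $\C=\I$ in both appendices, except in
the last paragraph of this one.

\subsection{Existence, uniqueness, boundedness of the solution to \eqref{eq:system}}
\label{app:system}

Every weight function $f$ satisfies
\begin{equation}
\label{eq:scale}
f(x/t)<tf(x)\qquad(x\ge0,\ t>1).
\end{equation}
For $x>0$ this is the strict monotonicity of $xf(x)$, and for $x=0$ it follows
from $f(0)>0$.

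\begin{lemma}[Comparison]
\label{lem:comp}
For $i$ in a finite set $\mathcal I$, let $f_i$ be a weight function, and let
$q_i:(0,\infty)^{\mathcal I}\to[0,\infty)$ be continuous and non-increasing
with $q_i(t\omega)=q_i(\omega)/t$ for $t>0$. Put
$F_i(\omega)=f_i(q_i(\omega))$. If $\omega^-\le F(\omega^-)$ for some
$\omega^-$, then $F$ has a unique fixed point $\omega^*$. It satisfies
$\omega^*\ge\omega^-$, and $\omega^*\le\omega^+$ whenever
$F(\omega^+)\le\omega^+$.
\end{lemma}

\begin{proof}
The map $F$ is continuous and non-decreasing, and $F_i\le f_i(0)$. Its iterates
from $\omega^-$ therefore increase to a fixed point $\omega^*$. Let
$F(\omega^+)\le\omega^+$ and suppose that $t=\max_i\omega_i^*/\omega_i^+>1$. At
a maximizing index, \eqref{eq:scale} gives the contradiction
\[
\omega_i^*=F_i(\omega^*)\le F_i(t\omega^+)<tF_i(\omega^+)\le t\omega_i^+=\omega_i^* .
\]
So $\omega^*\le\omega^+$. This argument applies to any fixed point $\omega^*$,
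and taking for $\omega^+$ another fixed point proves uniqueness.
\end{proof}

Take $\mathcal I=\{0,\dots,k\}$, $f_0=v_0$, $f_1=\dots=f_k=v$, and
\[
q_0(\omega)=\frac1N\tr\Big(\omega_0\I+\frac1n\sum_{j\ge1}\omega_j\a_j\a_j^\dagger\Big)^{-1},
\qquad
q_i(\omega)=\frac1N\a_i^\dagger\Big(\omega_0\I
+\frac1n\sum_{j\ne0,i}\omega_j\a_j\a_j^\dagger\Big)^{-1}\a_i .
\]
The solutions of \eqref{eq:system} are exactly the vectors $q(\omega)$ with
$\omega=F(\omega)$. By \eqref{eq:ginv} and $(1-\varepsilon)\phi_\infty>1$,
there is $\Gamma>0$, independent of $n$, with $v_0(\Gamma)=1/\Gamma$. Since
$q_0(\omega)\le1/\omega_0$ and $q_i(\omega)\le\|\a_i\|^2/(N\omega_0)$, the
vector
\[
\omega_0^-=1/\Gamma,\qquad \omega_i^-=v(\Gamma\|\a_i\|^2/N)
\]
satisfies $\omega^-\le F(\omega^-)$. By Lemma~\ref{lem:comp},
\eqref{eq:system} has a unique solution, and
\begin{equation}
\label{eq:bounds}
1/\Gamma\le v_0(\gamma_n)\le v(\gamma_n)\le u(0),\qquad
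\gamma_n\le\Gamma,\qquad \alpha_{i,n}\le\Gamma\|\a_i\|^2/N=O(1),
\end{equation}
where the last bound uses \eqref{eq:abound}. In particular, all the $d_l$ lie
in an interval $[0,D]$ that does not depend on $n$.

\subsection{Convergence of $\Chat-\Shat$}

We work on the event of probability one given by Lemmas~\ref{lem:eig}
and~\ref{lem:forms} below. For large $n$ we have $\Shat\succ0$, so the $\z_l$
span $\mathbb{C}^N$. For $\omega\in(0,\infty)^n$ we may then define
\[
\S(\omega)=\frac1n\sum_{l=1}^n\omega_l\z_l\z_l^\dagger,\qquad
q_l(\omega)=\frac1N\z_l^\dagger\S(\omega)^{-1}\z_l,\qquad
F_l(\omega)=u(q_l(\omega)).
\]
The positive definite solutions of \eqref{eq:maronna} are exactly the matrices
$\S(\omega)$ with $\omega=F(\omega)$. Let $\bar\omega_l=u(d_l)$. Then
$\S(\bar\omega)=\Shat$, and $q_l(\bar\omega)=d_l+o(1)$ by
Lemma~\ref{lem:forms}.

Fix $t>1$. By \eqref{eq:scale}, the continuous functions $tu(d)-u(d/t)$ and
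$u(td)-u(d)/t$ have positive minima on $[0,D]$. Since $u$ is uniformly
continuous on bounded intervals, for all large $n$ and all $l$,
\begin{equation}
\label{eq:subsuper}
F_l(t\bar\omega)=u(d_l/t)+o(1)\le t\bar\omega_l,\qquad
F_l(\bar\omega/t)=u(td_l)+o(1)\ge\bar\omega_l/t .
\end{equation}
By Lemma~\ref{lem:comp}, $F$ has a unique fixed point, and it lies between
$\bar\omega/t$ and $t\bar\omega$. Hence $\Chat$ exists, is unique, and
satisfies \eqref{eq:sandwich}.

Now return to general $\C$. From \eqref{eq:sandwich},
\[
\|\Chat-\Shat\|\le(t-1)\|\Shat\|\le(t-1)\,u(0)\|\C\|
\bigg(\Big\|\frac1n\sum_{j=1}^m\x_j\x_j^\dagger\Big\|
+\Big\|\frac1n\sum_{i=1}^k\C^{-1/2}\a_i\a_i^\dagger\C^{-1/2}\Big\|\bigg).
\]
The last factor is bounded, by Lemma~\ref{lem:eig} and
Assumption~\ref{as:out}. As $t>1$ is arbitrary, $\|\Chat-\Shat\|\to0$. The
statement on eigenvalues follows from Weyl's inequality. \hfill$\square$

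\section{Random Matrix Results}
\label{app:rmt}

Let $p=4+\eta/2$. We use Burkholder's inequality in the following form, which
incorporates those of Doob and Minkowski \cite[Thms.~2.2 and~2.10]{HH}: there
is a constant $K_p$ such that every finite sequence of complex martingale
differences $X_i\in L^p$ satisfies
\begin{equation}
\label{eq:burk}
\Big\|\max_j\Big|\sum_{i\le j}X_i\Big|\Big\|_p^2\le K_p\sum_i\|X_i\|_p^2 .
\end{equation}
Call a sequence of Hermitian matrices $\R_1,\dots,\R_m$, given for each $n$,
\emph{admissible} if $\R_j$ is a measurable function of $\x_1,\dots,\x_{j-1}$
and ${\rm E}\|\R_j\|_F^p=O(1)$. Recall that $\|\R\|_F\le\tr\R$ when
$\R\succeq0$.

\begin{lemma}[Concentration]
\label{lem:conc}
Let $(\R_j)$ be admissible and put $\Delta_j=\x_j^\dagger\R_j\x_j-\tr\R_j$.
Almost surely,
\[
{\rm(a)}\quad\max_j|\Delta_j|=o(\sqrt n),\qquad\qquad
{\rm(b)}\quad\max_j\Big|\sum_{i\le j}\Delta_i\Big|=o(n).
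\]
Part {\rm(b)} holds uniformly over any $n+1$ admissible sequences that share
the same moment bound.
\end{lemma}

\begin{proof}
Let $\R$ be deterministic and Hermitian, and let $\x_j$ have entries $\xi_i$.
Then
\[
\x_j^\dagger\R\x_j-\tr\R=\sum_{i=1}^N\Big(R_{ii}(|\xi_i|^2-1)
+2\,{\rm Re}\Big[\bar\xi_i\sum_{l<i}R_{il}\xi_l\Big]\Big).
\]
Applying \eqref{eq:burk} to the inner sum, which is independent of $\xi_i$, and
then to the outer sum gives the familiar bound
$\|\x_j^\dagger\R\x_j-\tr\R\|_p=O(\|\R\|_F)$ (cf.\ \cite[Lemma~B.26]{BSbook}).
By conditioning, the $\Delta_j$ are martingale differences with
$\|\Delta_j\|_p=O(1)$. By \eqref{eq:burk}, the maximum in (b) has $L^p$ norm
$O(\sqrt n)$. For fixed $\zeta>0$, each of the events
$\{|\Delta_j|>\zeta\sqrt n\}$ and
$\{\max_j|\sum_{i\le j}\Delta_i|>\zeta n\}$ thus has probability $O(n^{-p/2})$.
A union of at most $n+1$ of them has probability $O(n^{-1-\eta/4})$, and the
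Borel--Cantelli lemma applies.
\end{proof}

The next lemma is a weak form of the Bai--Yin bounds \cite{BY}. We prove it
directly, since the entries need not be identically distributed.

\begin{lemma}[Extreme eigenvalues]
\label{lem:eig}
Let $\W_j=\sum_{i\le j}\x_i\x_i^\dagger$. There is a constant $\kappa>0$ such
that, almost surely, for all large $n$,
\[
\W_{j-1}+(m-j)\I\succeq\kappa m\I\quad(1\le j\le m),\qquad\qquad\|\W_m\|\le11n .
\]
\end{lemma}

\begin{proof}
For Hermitian $\W$ and $\rho>0$, let
\[
L(\W,\rho)=\max_{\ell<\lambda_1(\W)}\big\{\ell-\rho\tr(\W-\ell\I)^{-1}\big\}.
\]
Then $L(\W,\rho)\le\lambda_1(\W)$ and $L(0,\rho)=-2\sqrt{\rho N}$. The function
in braces is strictly concave and tends to $-\infty$ at both ends. At its
unique maximizer $\ell$, the matrix $\G=\G(\W,\rho)=(\W-\ell\I)^{-1}\succ0$
satisfies $\rho\tr\G^2=1$. If $1\pm\x^\dagger\G\x>0$, this same $\ell$ lies
below $\lambda_1(\W\pm\x\x^\dagger)$, and the Sherman--Morrison formula gives,
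for any $\rho'>0$,
\begin{equation}
\label{eq:barrier}
L(\W\pm\x\x^\dagger,\rho')-L(\W,\rho)\ge(\rho-\rho')\tr\G
\pm\frac{\rho'\,\x^\dagger\G^2\x}{1\pm\x^\dagger\G\x}.
\end{equation}

\emph{Lower bound.} As $c<1-\varepsilon$, we can fix $s\in(0,1)$ so small that
\[
\kappa\triangleq s\Big(1-s-\sqrt{(1+s)c/(1-\varepsilon)}\Big)>0 .
\]
Let $\rho_j=s^2((1+s)m-j)\ge s^3m$, $\G_j=\G(\W_{j-1},\rho_{j-1})$ and
$\tau_j=\tr\G_j$. Since $\|\G_j\|_F^2=1/\rho_{j-1}$, the sequence
$\sqrt n\,\G_j$ is admissible. By Lemma~\ref{lem:conc}(a), eventually
$\x_j^\dagger\G_j\x_j\le\tau_j+1$ for all $j$. The matrices
$\R_j=\rho_j\G_j^2/(2+\tau_j)$ have trace $(2+\tau_j)^{-1}+O(1/n)$, so they too
are admissible. With the corresponding $\Delta_j$, \eqref{eq:barrier} gives
\[
L(\W_j,\rho_j)-L(\W_{j-1},\rho_{j-1})
\ge s^2\tau_j+\frac1{2+\tau_j}+\Delta_j-O(1/n)
\ge2s(1-s)+\Delta_j-O(1/n),
\]
because $s^2y+1/y\ge2s$ for $y=2+\tau_j$. Summing and using
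Lemma~\ref{lem:conc}(b), we get
\[
\lambda_1(\W_j)\ge2s(1-s)j-2s\sqrt{(1+s)mN}-o(n)\qquad(0\le j\le m).
\]
Since $2s(1-s)\le1$, it follows that
$\lambda_1(\W_{j-1})+m-j\ge2\kappa m-o(n)$.

\emph{Upper bound.} Let $\rho=\rho'=16N$ and now put $\G_j=\G(-\W_{j-1},\rho)$.
Then $\tr\G_j\le(N\tr\G_j^2)^{1/2}=1/4$, so by Lemma~\ref{lem:conc}(a)
eventually $\x_j^\dagger\G_j\x_j\le1/2$ for all $j$. Sum \eqref{eq:barrier}
with the minus sign, and apply Lemma~\ref{lem:conc}(b) to the matrices
$\rho\G_j^2$, which have trace one:
\[
\|\W_m\|\le-L(-\W_m,\rho)\le8N+2\sum_{j=1}^m\rho\,\x_j^\dagger\G_j^2\x_j
=8N+2m+o(n).\qedhere
\]
\end{proof}

We come to the main step. It uses nothing from Appendix~\ref{app:proof} beyond
Subsection~\ref{app:system}.

\begin{lemma}[Quadratic forms]
\label{lem:forms}
Almost surely, $\Shat\succ0$ for all large $n$, and
\[
\max_{l\le n}\Big|\frac1N\z_l^\dagger\Shat^{-1}\z_l-d_l\Big|\to0 .
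\]
\end{lemma}

\begin{proof}
Write
\[
w=v(\gamma_n),\quad\chi=1+cw\gamma_n,\quad
\beta=v_0(\gamma_n)=\frac{(1-\varepsilon)w}{\chi},\quad h=\frac\beta m,\quad
\A=\frac1n\sum_{i=1}^kv(\alpha_{i,n})\a_i\a_i^\dagger .
\]
By \eqref{eq:bounds}, $w$, $\chi$ and $\beta$ are bounded away from zero and
infinity, and
\begin{equation}
\label{eq:h}
nh=w/\chi+o(1),\qquad 1-Nh\gamma_n=1/\chi+o(1).
\end{equation}
Let $\M_0=\beta\I+\A$. By \eqref{eq:system}, the Sherman--Morrison formula and
\eqref{eq:ginv},
\begin{equation}
\label{eq:initial}
\frac1N\tr\M_0^{-1}=\gamma_n,\qquad
\frac1N\a_i^\dagger\M_0^{-1}\a_i
=\frac{\alpha_{i,n}}{1+c_n\psi(\alpha_{i,n})}=d_{m+i}+o(1).
\end{equation}

\emph{Step 1: Construction.} We trade $\beta\I$ for the legitimate samples in
$m$ equal portions. For $j=1,\dots,m$, set
\[
\H_j=(\M_{j-1}-h\I)^{-1},\qquad r_j=\frac1N\x_j^\dagger\H_j\x_j,\qquad
\theta_j=\frac h{1-Nhr_j},\qquad
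\M_j=\M_{j-1}-h\I+\theta_j\x_j\x_j^\dagger .
\]
Call the index $j$ \emph{regular} if
\[
{\rm(i)}\quad\M_{j-1}-h\I\succeq\kappa\beta\I,\qquad\qquad{\rm(ii)}\quad Nhr_j<1 .
\]
To keep the recursion defined in all cases, set $\H_j=0$ instead when (i)
fails, and $\theta_j=0$ when (ii) fails. Thus $\H_j$ is always a function of
$\x_1,\dots,\x_{j-1}$, and $0\preceq\H_j\preceq(\Gamma/\kappa)\I$.
Lemma~\ref{lem:conc}(a), applied to $\H_j/\sqrt N$ and to $\I/\sqrt N$, gives
almost surely
\begin{equation}
\label{eq:r}
r_j=\frac1N\tr\H_j+o(1),\qquad\frac1N\|\x_j\|^2=1+o(1).
\end{equation}

\emph{Step 2: The martingale.} If (i) holds, then
\begin{equation}
\label{eq:before}
\M_{j-1}^{-1}=\H_j(\I+h\H_j)^{-1}=\H_j-h\H_j^2+O(n^{-2}).
\end{equation}
If (ii) holds as well, then $\M_j=\H_j^{-1}+\theta_j\x_j\x_j^\dagger\succ0$.
The weight $\theta_j$ was chosen so that $\theta_j/(1+N\theta_jr_j)=h$, and the
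Sherman--Morrison formula reads
\begin{equation}
\label{eq:after}
\M_j^{-1}=\H_j-h\H_j\x_j\x_j^\dagger\H_j .
\end{equation}
Subtracting, we obtain for every regular $j$
\begin{equation}
\label{eq:increment}
\M_j^{-1}-\M_{j-1}^{-1}=-h\,\H_j(\x_j\x_j^\dagger-\I)\H_j+O(n^{-2}).
\end{equation}
We test this identity against $n+1$ matrices $\T\succeq0$, each with a starting
time $j_0$:
\[
(\T,j_0)=\Big(\frac1N\I,\,0\Big),\qquad
\Big(\frac1N\a_i\a_i^\dagger,\,0\Big)\ \ (i\le k),\qquad
\Big(\frac1N\x_l\x_l^\dagger,\,l\Big)\ \ (l\le m).
\]
In each case $\T$ is determined by $\x_1,\dots,\x_{j_0}$. Also
${\rm E}(\tr\T)^p=O(1)$, by \eqref{eq:abound} for the outliers and by Jensen's
inequality for the legitimate samples. The sequences
$\R_j=\mathbf 1_{\{j>j_0\}}\H_j\T\H_j$ are therefore admissible with a common
bound. If $j\ge j_0$ and $1,\dots,j$ are all regular, summing
\eqref{eq:increment} gives
\begin{equation}
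\label{eq:conserved}
\tr\T\M_j^{-1}-\tr\T\M_{j_0}^{-1}
=-h\sum_{i\le j}\Delta_i+O(n^{-1})\tr\T=o(1).
\end{equation}
By Lemma~\ref{lem:conc}(b), \eqref{eq:abound} and \eqref{eq:r}, this error is
bounded by one sequence that tends to zero almost surely and depends on neither
$j$ nor $\T$.

\emph{Step 3: Every index is regular.} Fix an outcome for which the preceding
estimates and Lemma~\ref{lem:eig} hold, and let $n$ be large. Suppose that all
$i<j$ are regular. Then $\theta_i\ge h$ for these $i$, so
\[
\M_{j-1}-h\I=\A+(m-j)h\I+\sum_{i<j}\theta_i\x_i\x_i^\dagger
\succeq h\big(\W_{j-1}+(m-j)\I\big)\succeq\kappa\beta\I .
\]
This is (i). Using in turn \eqref{eq:r}, \eqref{eq:before},
\eqref{eq:conserved} with $\T=\I/N$, and \eqref{eq:initial}, and then
\eqref{eq:h}, we find
\begin{equation}
\label{eq:regular}
r_j=\frac1N\tr\M_{j-1}^{-1}+o(1)=\gamma_n+o(1),\qquad 1-Nhr_j=1/\chi+o(1).
\end{equation}
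The errors are bounded independently of $j$, and $\chi$ is bounded. Hence (ii)
holds once $n$ exceeds a threshold that does not depend on $j$. By induction,
all indices are regular and \eqref{eq:regular} holds for all $j\le m$.

\emph{Step 4: Conclusion.} Take $j=m$ in \eqref{eq:conserved}. For an outlier,
\eqref{eq:initial} gives $\frac1N\a_i^\dagger\M_m^{-1}\a_i=d_{m+i}+o(1)$. For a
legitimate sample, \eqref{eq:after}, \eqref{eq:regular} and \eqref{eq:ginv}
give
\[
\frac1N\x_l^\dagger\M_m^{-1}\x_l=\frac1N\x_l^\dagger\M_l^{-1}\x_l+o(1)
=r_l(1-Nhr_l)+o(1)=\frac{\gamma_n}\chi+o(1)=d_l+o(1).
\]
It remains to compare
\[
\M_m=\A+\sum_{j=1}^m\theta_j\x_j\x_j^\dagger\qquad\text{with}\qquad
\Shat=\A+\frac wn\sum_{j=1}^m\x_j\x_j^\dagger .
\]
By \eqref{eq:h} and \eqref{eq:regular}, $\theta_j=(1+o(1))\,w/n$. Since
$\A\succeq0$, we get $(1-o(1))\M_m\preceq\Shat\preceq(1+o(1))\M_m$. Therefore
$\Shat\succ0$ and
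$\z_l^\dagger\Shat^{-1}\z_l=(1+o(1))\,\z_l^\dagger\M_m^{-1}\z_l$. As the $d_l$
are bounded, the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Maronna} R.~A. Maronna, ``Robust M-estimators of multivariate location
and scatter,'' \emph{Ann. Stat.}, vol.~4, no.~1, pp. 51--67, 1976.

\bibitem{CPS14} R.~Couillet, F.~Pascal, and J.~W. Silverstein, ``Robust
estimates of covariance matrices in the large dimensional regime,'' \emph{IEEE
Trans. Inf. Theory}, vol.~60, no.~11, pp. 7269--7278, 2014.

\bibitem{CPS13} R.~Couillet, F.~Pascal, and J.~W. Silverstein, ``The random
matrix regime of Maronna's M-estimator with elliptically distributed samples,''
arXiv:1311.7034, 2013.

\bibitem{MCM} D.~Morales-Jimenez, R.~Couillet, and M.~R. McKay, ``Large
dimensional analysis of robust M-estimators of covariance with outliers,''
arXiv:1503.01245, 2015.

\bibitem{Wagner} S.~Wagner, R.~Couillet, M.~Debbah, and D.~T. Slock, ``Large
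system analysis of linear precoding in correlated MISO broadcast channels under
limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp.
4509--4537, 2012.

\bibitem{Hachem} W.~Hachem, P.~Loubaton, X.~Mestre, J.~Najim, and P.~Vallet,
``A subspace estimator for fixed rank perturbations of large random matrices,''
\emph{J. Multivar. Anal.}, vol. 114, pp. 427--447, 2013.

\bibitem{BS98} Z.~D. Bai and J.~W. Silverstein, ``No eigenvalues outside the
support of the limiting spectral distribution of large-dimensional sample
covariance matrices,'' \emph{Ann. Probab.}, vol.~26, pp. 316--345, 1998.

\bibitem{KT} J.~T. Kent and D.~E. Tyler, ``Redescending M-estimates of
multivariate location and scatter,'' \emph{Ann. Stat.}, vol.~19, pp.
2102--2119, 1991.

\bibitem{ZCS} T.~Zhang, X.~Cheng, and A.~Singer, ``Mar\v{c}enko--Pastur law for
Tyler's M-estimator,'' arXiv:1401.3424, 2014.

\bibitem{Auguin} N.~Auguin, D.~Morales-Jimenez, M.~R. McKay, and R.~Couillet,
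``Large-dimensional behavior of regularized Maronna's M-estimators of
covariance matrices,'' arXiv:1804.09912, 2018.

\bibitem{LC} C.~Louart and R.~Couillet, ``A concentration of measure and random
matrix approach to large dimensional robust statistics,'' arXiv:2006.09728,
2020.

\bibitem{RKN} E.~Romanov, G.~Kur, and B.~Nadler, ``Tyler's and Maronna's
M-estimators: Non-asymptotic concentration results,'' arXiv:2206.10167, 2022.

\bibitem{CM} C.~Cheng and A.~Montanari, ``Dimension free ridge regression,''
arXiv:2210.08571, 2022.

\bibitem{Niu} C.~Niu, Z.~Liao, Z.~Ling, and M.~W. Mahoney, ``Fundamental bias
in inverting random sampling matrices with application to sub-sampled Newton,''
arXiv:2502.13583, 2025.

\bibitem{Yates} R.~D. Yates, ``A framework for uplink power control in cellular
radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, no.~7, pp.
1341--1347, 1995.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan
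sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp. 1704--1721, 2012.

\bibitem{SV} N.~Srivastava and R.~Vershynin, ``Covariance estimation for
distributions with $2+\varepsilon$ moments,'' arXiv:1106.2775, 2011.

\bibitem{CT} D.~Chafa\"{\i} and K.~Tikhomirov, ``On the convergence of the
extremal eigenvalues of empirical covariance matrices with dependence,''
arXiv:1509.02231, 2015.

\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia, ``Spectral sparsification
and regret minimization beyond matrix multiplicative updates,''
arXiv:1506.04838, 2015.

\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.

\bibitem{BSbook} Z.~D. Bai and J.~W. Silverstein, \emph{Spectral Analysis of
Large Dimensional Random Matrices}, 2nd~ed. Springer, 2010.

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin, ``Limit of the smallest eigenvalue of a
large dimensional sample covariance matrix,'' \emph{Ann. Probab.}, vol.~21,
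no.~3, pp. 1275--1294, 1993.

\end{thebibliography}

\end{document}
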